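# The Alive Particle Filter and the $n^{-1/3}$ Threshold for Strongly Mixing Models

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how many simulations are needed to estimate the normalizing constant of a Feynman–Kac model with indicator potentials. The setting is a time-homogeneous, strongly mixing hidden Markov model that can only be simulated. Its observations fall into $K$ cells, each with probability at least of order $1/K$. Given $n\ge K$ observations generated by the model, the task is to estimate their likelihood within a factor of two. Cost is the number of simulator calls, in the worst case over models.

The alive particle filter uses $O(n^2K)$ calls. We prove that if $K\ge n^{1/3}$, then no algorithm, biased or not, improves on this by more than logarithmic factors. The exponent $1/3$ is sharp: for $K=n^a$ with $a<1/3$, a biased estimator saves a power of $n$. For $K\le n^{1/4}$ the optimal cost is, up to logarithmic factors, $\min_{L\in\mathbb N}n^{1+1/L}K^{(L+3)/2}$. For fixed $K$ this is of order $n\exp\sqrt{2\log K\log n}$, so almost linear cost is attainable and linear cost is not.

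**Key Words:** Particle Filters, Approximate Bayesian Computation, Hidden Markov Models, Lower Bounds.

## 1 Introduction

Let $M$ be a Markov kernel on a standard Borel space $\mathsf E$, let $x_0\in\mathsf E$, and let $(\mathsf B_a)_{a\in\mathsf A}$ be a measurable partition of $\mathsf E$, with $\mathsf A=\{1,\dots,K\}$. For a word $y\in\mathsf A^n$, consider the normalizing constant
$$p(y)=\mathbb E_{x_0}\Big[\prod_{k=1}^n\mathbb I_{\mathsf B_{y_k}}(X_k)\Big],$$
where $(X_k)$ is the chain with kernel $M$. We assume that, for fixed $\delta,c\in(0,1)$,
$$M(x,\cdot)\ge\delta M(x',\cdot),\qquad M(x,\mathsf B_a)\ge c/K\qquad\text{for all }x,x',a.\tag{M}$$
This is condition $(M_1)$ of Jasra, Lee, Yau & Zhang (2013), with the size of the acceptance probabilities made explicit.

The alive particle filter analysed by those authors estimates $p(y)$ without bias, using only draws from $M$. Related constructions are due to Le Gland & Oudjane (2004) and Amrein & Künsch (2011). As for standard particle filters (Cérou et al. 2011), its variance is controlled by keeping order $n$ particles alive. Sherlock et al. (2026) arrive at the same tuning rule for their recent refinement. The resulting cost is of order $n^2K$.

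It is not obvious that this is necessary. When the observations are independent and come from the model, Lee et al. (2019) reuse simulations across observations, and $O(nK)$ draws suffice. We determine how much can be saved when the observations are dependent. Put
$$r=\min_{L\in\mathbb N}n^{1/L}K^{(L-1)/2},\qquad \Psi(n,K)=nK^2r .$$
For data generated by the model, under (M), with $2\le K\le n$ and up to powers of $\log n$, we prove the following.

1. If $K\ge n^{1/3}$, every algorithm needs $n^2K$ calls on some model. The alive filter is then minimax optimal.
2. For every $K$, $\Psi(n,K)$ calls suffice. This is polynomially smaller than $n^2K$ when $K=n^a$ with $a<1/3$.
3. If $K\le n^{1/4}$, every algorithm needs $\Psi(n,K)$ calls on some model.

The lower bounds allow the algorithm to see the data first, to inspect the simulated states, and to restart the simulator adaptively from any state. The estimator in 2. is biased, and we make no claim about its arithmetic cost. For $n^{1/4}<K<n^{1/3}$ our bounds do not match.

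The closest result we know is that of Lee et al. (2019). Recent lower bounds in sequential Monte Carlo concern particular samplers (Le Fay et al. 2026) or sampling with a reward oracle (Zhu & Lu 2026). Guarantees for learning hidden Markov models from trajectories (Hsu et al. 2012; Han et al. 2024) or from conditional queries (Kakade et al. 2023; Liu & Moitra 2024) depend on the number of states or on a rank. Neither is bounded here, and no smoothness is assumed.

Section 2 describes the problem and the algorithms. Section 3 states and proves the results, and Section 4 summarizes them. Two appendices contain the technical lemmas.

## 2 Motivating Example and Algorithms

### 2.1 Motivating Example

In approximate Bayesian computation (ABC) for a hidden Markov model, $X_k$ consists of a hidden state and a pseudo-observation. Suppose a pseudo-observation is accepted when it falls in the same cell of a fixed partition as the real observation. Then $p(y)$ is the ABC likelihood, and a small tolerance corresponds to a large $K$. Exact matching of observations in a finite set is a special case.

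Our lower bounds also apply to ABC with balls of radius $\epsilon$. Represent the letters by points at mutual distance at least $3\epsilon$, and add independent noise of size at most $\epsilon/4$. The ball around an observation then accepts exactly one letter.

### 2.2 The Simulation Problem

The *label* of $x$ is the letter $a$ with $x\in\mathsf B_a$. For a word $w$ of length $k$, let $P_x(w)$ be the probability that $X_1,\dots,X_k$ have labels $w$ when $X_0=x$. Write $P_x^k$ for this law on $\mathsf A^k$. Put $p=P_{x_0}$, $p^k=P^k_{x_0}$ and $p(a|v)=p(va)/p(v)$.

An algorithm is given $\delta,c,\mathsf E,(\mathsf B_a),x_0$ and data $Y\sim p^n$. It may be randomized. It accesses $M$ only through *calls*: it names any $x\in\mathsf E$ and receives an independent draw from $M(x,\cdot)$. It then outputs a number $\hat p$.

Let $\mathsf S(n,K)$ be the least $S$ such that, for every $(\mathsf E,(\mathsf B_a),x_0)$, some algorithm making at most $S$ calls satisfies
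$$\mathbb P\big(1/2\le\hat p/p(Y)\le2\big)\ge2/3\qquad\text{for every }M\text{ satisfying (M)}.$$

### 2.3 Alive Filter

Fix $N\ge3$. At time $k$, the filter repeatedly calls the simulator at a uniformly chosen particle retained from time $k-1$ (at $x_0$ when $k=1$). It stops when $N$ draws have label $Y_k$, and retains the first $N-1$ of them. If this takes $T_k$ calls, the estimate is $\prod_{k=1}^n(N-1)/(T_k-1)$.

### 2.4 Subspace Estimator

The second algorithm learns a low-dimensional space that almost contains $p^\ell$, where $\ell=O(\log n)$. Let $\nu=M(x_0,\cdot)$ and $\nu_b=\nu(\cdot\,|\,\mathsf B_b)$.

A positive probability $q$ on $\mathsf A^\ell$, with its marginals on prefixes, defines Hilbert spaces
$$H_k=\mathbb R^{\mathsf A^k},\qquad\|\pi\|^2=\sum_w\pi(w)^2/q(w),\qquad0\le k\le\ell .$$
A vector $\pi\in H_{j+k}$ has *blocks* $\pi(v\,\cdot)\in H_k$, for $v\in\mathsf A^j$. For an operator $R$ on $H_k$, the operator $I\otimes R$ applies $R$ to every block. Orthogonal projection onto $W$ is written $\Pi_W$. For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit set to zero.

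The parameters $\ell,\eta,d$ are chosen in Section 3. The finite set $\mathcal Q$ of candidates for $q$ is given by Lemma B.1.

**Algorithm 1.**

1. For each $0\le k<\ell$ and $b\in\mathsf A$, independently, draw states from $\nu_b$ and start trajectories of length $k$ from each, in the numbers required by Corollary B.1. Also simulate $\lceil Kd/\eta^2\rceil$ trajectories of length $\ell$ from $x_0$.
2. For each $q\in\mathcal Q$, using the same simulations, set $W_0=H_0$ and $R_0=I$, and proceed as follows.
   - For $k=1,\dots,\ell$, apply Corollary B.1 to $R_{k-1}$, obtaining spaces $V_b\subset W_{k-1}$, $b\in\mathsf A$. Put
   $$W_k=\{\pi\in H_k:\pi(b\,\cdot)\in V_b\text{ for all }b\},\qquad R_k=\Pi_{W_k}(I\otimes R_{k^-}).$$
   - Project the empirical law of the label sequences started from $x_0$ onto $W_\ell$. Project the result onto the convex set of probabilities $\pi$ with $q/4\le\pi\le4q$, obtaining $\pi_q$.
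   - Extend $\pi_q$ to a law $\pi_q^n$ on $\mathsf A^n$, as a Markov chain of order $\ell-1$. If any $V_b$ has dimension above $d$, abandon this $q$ and take $\pi_q^n$ uniform.
3. Simulate $T=\lceil(1+\log|\mathcal Q|)\log n\rceil$ fresh trajectories of length $n$ from $x_0$. Put a uniform prior on $(\pi^n_q)_{q\in\mathcal Q}$. Let $\bar p$ be the average of the Bayesian predictive laws after $0,\dots,T-1$ trajectories. Output $\bar p(Y)$.

#### 2.4.1 Some Remarks

The nested spaces $W_k$ are modelled on the tensor-train decomposition (Oseledets 2011). The difficulty here is that the norms on successive $H_k$ are compatible only up to a constant. Losing a constant at every step would cost a power of $n$. The binary indexing, borrowed from Fenwick (1994), reduces the loss to a power of $\log n$. Step 3 is the mixture estimator of Yang & Barron (1999).

It matters that $Y$ comes from the model. Take two i.i.d. models giving the letter $1$ probabilities $1/K$ and $(1+2/n)/K$, the other letters being equally likely. Their Kullback–Leibler divergence is $O(1/(n^2K))$ per call, while their likelihoods of $1\cdots1$ have ratio tending to $e^2>4$. Worst-case data therefore cost order $n^2K$ for every $K$.

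## 3 Theoretical Results

### 3.1 Assumptions and Notations

Throughout, $2\le K\le n$ and $n$ is sufficiently large in terms of $\delta,c$. Constants $C,C_1,\dots$ depend only on $\delta,c$, and $C$ may change between occurrences. We write $f\lesssim g$ for $f\le C(\log n)^Cg$. All $o(1)$ terms are uniform in $K$ and in the model. We put $[k]=\{1,\dots,k\}$.

Under (M), $M(x,\cdot)$ has a density $m(x,\cdot)\in[\delta,1/\delta]$ with respect to $\nu$. Hence
$$\delta\le\frac{P_x(w)}{p(w)}\le\frac1\delta,\qquad\delta\le\frac{p(vw)}{p(v)p(w)}\le\frac1\delta.\tag{1}$$
We also use the standard forgetting bound (see Del Moral 2004)
$$\Big|\frac{p(a|v'v)}{p(a|v)}-1\Big|\le\delta^{-1}(1-\delta^2)^{|v|}.\tag{2}$$
To see this, condition on the next labels being $v$. The conditioned chain has kernels proportional to $M(x,dx')\psi_i(x')$, with $\psi_i\ge0$ independent of the initial law. These satisfy the first part of (M) with constant $\delta^2$. Any two initial laws thus give final laws within $(1-\delta^2)^{|v|}$ in total variation, and $M(\cdot,\mathsf B_a)\le p(a|v)/\delta$.

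Let $\ell$ be the least integer with $\delta^{-1}(1-\delta^2)^{\ell-1}\le1/n$.

### 3.2 Simulation Complexity

**Theorem 3.1.** *For any fixed $\delta,c\in(0,1)$:*
$$\begin{aligned}
\Psi(n,K)&\lesssim\mathsf S(n,K)\lesssim\Psi(n,K)&&\text{if }2\le K\le n^{1/4},\\
nK^4&\lesssim\mathsf S(n,K)\lesssim n^{4/3}K^3&&\text{if }n^{1/4}<K<n^{1/3},\\
n^2K&\lesssim\mathsf S(n,K)\le Cn^2K&&\text{if }n^{1/3}\le K\le n.
\end{aligned}$$

The lower bounds are proved in Section 3.4. The upper bounds follow from Proposition 3.1 and Theorem 3.3.

**Remark 3.1.** Taking $L=3$ gives $\Psi\le n^{4/3}K^3=n^2K\,(K^3/n)^{2/3}$. So for $K=\lceil n^a\rceil$ with $0<a\le1$, the alive filter's exponent $2+a$ is optimal if and only if $a\ge1/3$. For $a\le1/4$ the optimal exponent is
$$\min_{L\in\mathbb N}\Big\{1+\frac1L+\frac{(L+3)a}2\Big\}.$$
This is piecewise linear, with corners at $a=1/6,1/10,1/15,\dots$.

**Remark 3.2.** For fixed $K$, optimizing over $L$ gives
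$$\mathsf S(n,K)=n\exp\big\{\sqrt{2\log K\log n}+O(\log\log n)\big\}.$$
The leading constant does not depend on $\delta$. Thus the linear cost available for independent observations is lost for every fixed $\delta<1$.

### 3.3 Cost of the Alive Filter

The following routine bound fixes the benchmark. The factor $1+1/(N-2)$ in its proof also appears in Sherlock et al. (2026, Proposition 2).

**Proposition 3.1.** *Assume (M). For every $y\in\mathsf A^n$, the alive filter is unbiased and has relative variance at most $\exp\{2n/(\delta(N-2))\}-1$. It makes at most $nNK/c$ calls on average. Consequently $\mathsf S(n,K)\le Cn^2K$.*

*Proof.* Let $x_k^j$ be the retained particles, let $Z_0=p(y)$, and put
$$Z_k=\Big(\prod_{i\le k}\frac{N-1}{T_i-1}\Big)\frac1{N-1}\sum_{j<N}P_{x_k^j}(y_{k+1:n}).$$
Then $Z_n$ is the estimate. Condition on the past, and let $\pi\ge c/K$ be the acceptance probability at time $k$. The retained particles are i.i.d. and independent of the negative binomial variable $T_k$. The classical identities
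$$\mathbb E\frac{N-1}{T_k-1}=\pi,\qquad\mathbb E\frac{(N-1)(N-2)}{(T_k-1)(T_k-2)}=\pi^2$$
hold, and $x\mapsto P_x(y_{k+1:n})$ varies by a factor of at most $1/\delta$. So $(Z_k)$ is a martingale, and
$$\mathbb E[Z_k^2\mid\text{past}]\le Z_{k-1}^2\Big(1+\frac1{N-2}\Big)\Big(1+\frac1{\delta(N-1)}\Big).$$
Also $\mathbb ET_k\le NK/c$. For the last claim, take $N=\lceil Cn\rceil$, stop after $6nNK/c$ calls, and apply the inequalities of Chebyshev and Markov. ∎

### 3.4 Lower Bound

A kernel satisfying (M) transmits a bounded amount of information per step. It can nevertheless carry $s$ bits at once, if each is copied with correlation about $s^{-1/2}$. In the example below, each label selects a fraction $1/K$ of the bits to be carried further. A signal remains visible in $n$ observations as long as $s\cdot(s/K)\cdot(s/K^2)\cdots\le n$. This is the origin of $r$.

#### 3.4.1 The Example

Choose integers $h\ge2$, $1\le k_0\le K/2$ and $1\le k_1\le K$. Put
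$$k_2=\dots=k_h=K,\qquad I_j=[k_j]\times\dots\times[k_0],\qquad D=k_1K^{h-1},\qquad D_*=\min(D,n).$$
We require
$$\prod_{j=0}^{h-2}|I_j|\le n(\log n)^{-2h-3},\qquad D_*\ge(\log n)^4.\tag{3}$$
This implies $h=O(\sqrt{\log n})$ and $|I_h|\le n^3$.

Arrange the letters in $\lfloor K/2\rfloor$ pairs, and give the two letters of each pair the signs $\chi(a)=\pm1$. A leftover letter gets $\chi(a)=0$. Distribute the pairs as evenly as possible among $k_0$ groups, and let $\iota_0(a)$ be the group of $a$ (arbitrary for the leftover letter). Each group has at most $2K/k_0$ signed letters. Let $\iota_1(a)\in[k_1]$ be the residue of $a$ modulo $k_1$, and let $\iota_j(a)=a$ for $j\ge2$.

Set
$$\tau=\frac1{\log n},\qquad\rho_j=\frac{\tau}{\sqrt{|I_j|}},\qquad\alpha=\tau\prod_{j=0}^{h-2}\rho_j,\qquad\mathcal T=\Big\{t\in\mathbb R^{I_h}:\|t\|_\infty\le\frac{\log n}{\sqrt n}\Big\}.$$
For $t\in\mathcal T$ put $\theta=t/\alpha$. By (3), $\|\theta\|_\infty\le1/2$.

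A state consists of a label and bits $\xi_w\in\{\pm1\}$, for $w\in I_0\cup\dots\cup I_{h-1}$. Those indexed by $I_j$ form *level* $j$. The initial state $x_0$ is an additional state whose bits are all $0$. From a state with bits $\xi$, the next label is $a$ with probability
$$\frac{1+\tau\chi(a)\xi_{\iota_0(a)}}K.$$
Given $a$, the new bits are independent, with means
$$\mathbb E\xi'_w=\rho_j\,\xi_{(\iota_{j+1}(a),w)}\quad(w\in I_j,\ j\le h-2),\qquad\mathbb E\xi'_w=\theta_{(\iota_h(a),w)}\quad(w\in I_{h-1}).$$
Call this kernel $M_t$.

#### 3.4.2 Hardness of the Example

**Theorem 3.2.** *Assume (3) and fix $\lambda>1$. There is a finite state space with the following property. For every algorithm making at most*
$$S=nD_*k_0/(\log n)^4$$
*calls, some kernel satisfying (M) has $\mathbb P(\lambda^{-1}\le\hat p/p(Y)\le\lambda)=o(1)$.*

*Proof.* **Step 1: the law of the labels.** For $i>h$, define the *context* and the *cell* at time $i$ by
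$$v_i=(\iota_h(y_{i-h}),\dots,\iota_1(y_{i-1})),\qquad j_i=(v_i,\iota_0(y_i))\in I_h.$$
Fix $y$. The factor of the joint law that generates $y_i$ involves one bit of $X_{i-1}$. That bit descends, through $h-1$ noisy copies, from a bit of $X_{i-h}$ with mean $\theta_{j_i}$. For $i\le h$ it descends from a zero bit of $x_0$. Along this line of descent, time plus level equals $i-1$, so different $i$ use disjoint lines. Summing out the bits therefore gives
$$p_t(y)=K^{-n}\prod_{i=h+1}^n\big(1+t_{j_i}\chi(y_i)\big).\tag{4}$$

**Step 2: algorithms that see only labels.** In the *label experiment*, an algorithm holds pointers to states but cannot see their bits. It may call $M_t$ at $x_0$, at any state returned earlier, or at fresh states with independent fair bits. Any of these states may be used repeatedly. Lemma A.2 gives a prior on $\mathcal T$ under which such an algorithm, with $S$ calls, estimates $p_t(Y)$ within the factor $2\lambda$ with probability at most $(1+\log2\lambda)/\beta+o(1)$. Here $\beta$ is an arbitrary constant.

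**Step 3: enforcing (M).** The density of $M_t(x,\cdot)$ with respect to $M_t(x_0,\cdot)$ is
$$\big(1+\tau\chi(a)\xi_{\iota_0(a)}\big)\prod_{w\in I_0\cup\dots\cup I_{h-2}}(1+\mu_w\xi'_w),$$
where the means $\mu_w$ satisfy $\sum_w\mu_w^2\le h\tau^2=O((\log n)^{-3/2})$. Given $a$, under either measure, the variables $\log(1+\mu_w\xi_w')$ are independent. They are bounded by $2|\mu_w|$ and have means $O(\mu_w^2)$.

Fix $\zeta>0$ with $e^{-4\zeta}\ge\max(\delta,c)$. By Hoeffding's inequality, under either measure the density lies outside $[e^{-\zeta},e^\zeta]$ with probability at most $2\exp\{-(\log n)^{3/2}/C\}$. Clip the density to this interval and renormalize. The new density lies in $[e^{-2\zeta},e^{2\zeta}]$, and the label is uniform under $M_t(x_0,\cdot)$. So the new kernel satisfies (M).

Each transition changes by at most $n^{-5}$ in total variation. Since $S\le n^3$, the joint law of the data and the algorithm's output changes by $o(1)$. The law of the data changes by at most $n^{-4}$, so the new likelihood is within a factor $2$ of $p_t(Y)$ with probability $1-o(1)$.

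**Step 4: hiding the bits.** Take a finite set $\mathsf J$ and a uniformly random table that assigns each bit configuration to exactly $J_0$ elements of $\mathsf J$. Let $\mathsf E=\{x_0\}\cup(\mathsf A\times\mathsf J)$. To move from $(a,j)$, look up the bits of $j$ and draw $(a',\xi')$ from the clipped kernel. Return $(a',j')$, where $j'$ is uniform among the indices with configuration $\xi'$. Moves from $x_0$ are defined in the same way. For every table, (M) holds and the law of the labels is unchanged.

During $S$ calls at most $2S$ indices are encountered. Condition on their configurations. An unseen index named by the algorithm has a configuration within $O(S/J_0)$ of uniform in total variation. A returned index is unseen with probability $1-O(S/J_0)$. It is then uniform among the unseen indices, whatever its configuration.

The algorithm can therefore be emulated in the label experiment, by naming returned states with random unused indices. The total variation error is $O(S^2/J_0)$. Take $J_0=n^7$.

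The success probability, averaged over $t$ and the table, is at most $(1+\log2\lambda)/\beta+o(1)$. Some choice of $t$ and table does no better than the average, and $\beta$ is arbitrary. ∎

*Proof of the lower bounds in Theorem 3.1.* First let $K\le n^{1/4}$. Note that $r\ge e^{\sqrt{\log n}}$ for large $n$. Put
$$r'=r/(\log n)^8,\qquad L=1+\lfloor\log_Kr'\rfloor,\qquad z=r'/K^{L-1}\in[1,K).$$
Take $h=L+1$, $k_1=K$ and $k_0=\max(1,\lfloor z/2\rfloor)$, so that $z/4\le k_0\le z$. By the definition of $r$,
$$K^{L(L-1)/2}\le\prod_{j=0}^{L-1}|I_j|\le(r')^LK^{-L(L-1)/2}\le n(\log n)^{-8L}.$$
Also $D=K^{L+1}\ge r'$, so (3) holds. We have $D\le n$: for $L\le3$ because $K^4\le n$, and for $L\ge4$ because $L+1\le L(L-1)/2$. Hence $nD_*k_0\ge nK^2r'/4\gtrsim\Psi(n,K)$.

Now let $K>n^{1/4}$ and put $n'=n/(\log n)^9$.

- If $K^2\le n'$, take $h=3$, $k_0=\lfloor K/2\rfloor$ and $k_1=\min(K,\lfloor n'/K^2\rfloor)$.
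- If $K^2>n'$, take $h=2$, $k_0=\lfloor\min(K/2,n')\rfloor$ and $k_1=K$.

In both cases (3) holds and $nD_*k_0\gtrsim nK\min(K^3,n)$. ∎

**Remark 3.3.** By truncation and Markov's inequality, the lower bounds also hold when cost is the expected number of calls. They therefore cover filters with random running times.

### 3.5 Upper Bound

**Theorem 3.3.** *Assume (M). With suitable $\eta,d$ depending only on $\delta,c,n,K$, Algorithm 1 makes $\lesssim\Psi(n,K)$ calls. Its output satisfies $\bar p(Y)/p(Y)\to1$ in probability, uniformly over $2\le K\le n$ and over the model.*

*Proof.* By Lemma B.1, some $q\in\mathcal Q$ has $1/4\le q/p^\ell\le4$. Until Step 4 we consider only the run with this $q$. We use the operators $F_b^k$ and the singular values $\sigma(d)$ defined in Appendix B. Let $\eta\in[1/n,1/2]$ be a power of two, and let $d\ge1$ satisfy $\sigma(d)\le\eta/8$. The constants in Steps 1–3 do not depend on $\eta$ or $d$.

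**Step 1: the spaces $V_b$.** By (8), $\|R_k\|\le C\|R_{k^-}\|$. Since $k$ has at most $1+\log_2\ell$ binary digits, $\|R_k\|\lesssim1$.

The simulations used with $R_{k-1}$ are independent of those that determined it. Apply Corollary B.1 inductively, with a union bound over $(k,b)$. With probability $1-o(1)$, every $V_b$ has dimension at most $d$ and satisfies $\|(I-\Pi_{V_b})R_{k-1}F_b^{k-1}\|\lesssim\eta$. We work on this event. By (9), there is $\eta_1\lesssim\eta$ such that
$$\operatorname{dist}\big((I\otimes R_{k-1})P_x^k,\,W_k\big)\le\eta_1\qquad\text{for all }x\text{ and }1\le k\le\ell.\tag{5}$$

**Step 2: accumulation of errors.** Let $\Delta_k=R_k-I\otimes R_{k^-}$ and
$$e_k=\sup_x\|\Delta_kP_x^k\|=\sup_x\operatorname{dist}\big((I\otimes R_{k^-})P_x^k,W_k\big).$$
By (9) and (10), $\|(I\otimes\Delta_k)P_x^{j+k}\|\le Ce_k$ whenever $j+k\le\ell$.

Suppose $k-k^-=2^i$. Erasing binary digits from $k-1$ one at a time gives the sequence $k-1,k-2,k-4,\dots,k-2^i$. Hence
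$$I\otimes R_{k-1}-I\otimes R_{k^-}=\sum_{0\le j<i}I\otimes\Delta_{k-2^j}.$$
Together with (5), this gives
$$e_k\le\eta_1+C\sum_{0\le j<i}e_{k-2^j}.$$
The lowest nonzero digit of $k-2^j$ is in position $j$. Induction on $i$ therefore gives $e_k\le(1+C)^i\eta_1\lesssim\eta$. Telescoping along $\ell,\ell^-,\dots,0$ gives $\|p^\ell-R_\ell p^\ell\|\lesssim\eta$. So $\operatorname{dist}(p^\ell,W_\ell)\lesssim\eta$.

**Step 3: from length $\ell$ to length $n$.** For a unit vector $u\in H_\ell$ and $w\sim p^\ell$, the variable $u(w)/q(w)$ has second moment at most $4$. Since $\dim W_\ell\le Kd$, the projected empirical law has mean squared distance at most $4\eta^2$ from $\Pi_{W_\ell}p^\ell$. The second projection is onto a convex set containing $p^\ell$, so it does not increase the distance to $p^\ell$. Thus, with probability $1-o(1)$, the error $E=\pi_q-p^\ell$ satisfies $\|E\|\lesssim\eta$.

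On all words of length at most $\ell$ we have $1/16\le\pi_q/p\le16$. For $|v|<\ell$,
$$\pi_q(a|v)-p(a|v)=\frac{E(va)-p(a|v)E(v)}{\pi_q(v)}.$$
Taking marginals does not increase the norm, by Cauchy–Schwarz. Therefore, for each $k<\ell$,
$$\sum_{v\in\mathsf A^k}p(v)\sum_a\frac{(\pi_q(a|v)-p(a|v))^2}{\pi_q(a|v)}\le C\|E\|^2.$$

Apply the chain rule to $\mathrm{KL}(p^n\|\pi_q^n)$, and bound each conditional divergence by the corresponding $\chi^2$ divergence. By (2), replacing the full past by its last $\ell-1$ letters contributes at most $C/n^2$ per step. By (1), those letters equal $v$ with probability at most $p(v)/\delta$. Hence
$$\mathrm{KL}(p^n\|\pi_q^n)\le Cn\|E\|^2+C/n.$$

**Step 4: parameters and aggregation.** Take $\eta$ within a factor two of $n^{-1/2}(\log n)^{-C_2}$, with $C_2$ large. The last bound is then at most $1/\log n$. Lemma B.2 allows us to take $d\lesssim r$.

Condition on the first two steps of the algorithm. Convexity and the chain rule give
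$$\mathbb E\,\mathrm{KL}(p^n\|\bar p)\le\frac1T\mathrm{KL}\Big((p^n)^{\otimes T}\,\Big\|\,\frac1{|\mathcal Q|}\sum_{q'}(\pi^n_{q'})^{\otimes T}\Big)\le\frac{\log|\mathcal Q|}T+\mathrm{KL}(p^n\|\pi_q^n).$$
On the events above this is at most $2/\log n$. Since $\sum_yp(y)|\bar p(y)/p(y)-1|=\|\bar p-p^n\|_1$, Pinsker's inequality proves the convergence.

**Step 5: cost.** In total, each label $b$ requires $Q\lesssim Kd/\eta^2$ draws from $\nu_b$, and $\lesssim Kd/\eta^2$ trajectories of length at most $\ell$. We may take $Q\ge n$. By a Chernoff bound, $\lceil2KQ/c\rceil$ calls at $x_0$ supply the draws for all labels at once, with probability $1-o(1)$. If they do not, the algorithm stops. The total number of calls is $\lesssim K^2d/\eta^2+nT\lesssim nK^2r$. ∎

## 4 Summary

For model-generated data under (M), the alive particle filter is minimax optimal up to logarithmic factors when $n^{1/3}\le K\le n$. This is the regime of rare acceptances for which it was designed. For $K=n^a$ with $a<1/3$ a power of $n$ can be saved, and for $K\le n^{1/4}$ the saving is determined up to logarithmic factors.

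Three questions remain. The exponent for $n^{1/4}<K<n^{1/3}$ is open; there our bounds differ by at most $n^{1/12}$, apart from logarithms. Algorithm 1 involves exhaustive searches, and it would be useful to match its number of calls in running time. Finally, its output is biased, so it does not by itself give an exact particle MCMC algorithm.

## A Technical Results for the Lower Bound

Both lemmas concern the label experiment with the kernel $M_t$. The first shows that restarts cannot amplify the information in a single call. It uses the standard recursion for Ising models on trees; see Evans et al. (2000) and Berger et al. (2005).

**Lemma A.1.** *Let $t,t'\in\mathcal T$. Given any history and any choice of the next call, the Kullback–Leibler divergence between the laws of the next label under $t$ and $t'$ is at most*
$$\frac8{k_0}\max_v\sum_{g\in[k_0]}(t_{(v,g)}-t'_{(v,g)})^2,$$
*where $v$ ranges over the contexts.*

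*Proof.* Given the history, the law of all the bits is proportional to a product of three kinds of factor:

- $1+\theta_w\xi$, for each level-$(h-1)$ bit of a returned state;
- $1+\rho_j\xi\xi'$, for each copy;
- $1+\tau\chi(a)\xi$, for each observed label.

The algorithm's choices contribute no factor involving the bits. Each bit is copied from at most one other, so the copies form a forest. In each tree, only a factor at the root can depend on $\theta$.

Consider the level-$0$ bit with index $g$ of the state about to be called. If its law depends on $\theta$, then its root is $h-1$ edges away and has parameter $\theta_{(v,g)}$. The context $v$ is determined by the labels of that state and its ancestors, and does not depend on $g$.

Sum out the branches off this path, and then sum along the path from the root. The conditional mean of the bit is $\tanh\phi_0$, where
$$\phi_{h-1}=\operatorname{artanh}\theta_{(v,g)}+\psi_{h-1},\qquad\phi_j=\operatorname{artanh}(\rho_j\tanh\phi_{j+1})+\psi_j,$$
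and the $\psi_j$ do not depend on $\theta$. The map $\phi\mapsto\operatorname{artanh}(\rho\tanh\phi)$ is $\rho$-Lipschitz, and $\operatorname{artanh}$ is $4/3$-Lipschitz on $[-1/2,1/2]$.

The probability of a signed letter in group $g$ therefore changes by at most $4|t_{(v,g)}-t'_{(v,g)}|/(3K)$. All label probabilities are at least $1/(2K)$, and each group has at most $2K/k_0$ signed letters. Bounding the divergence by $\chi^2$ gives the claim. ∎

The second lemma is a local asymptotic normality argument in the manner of Le Cam.

**Lemma A.2.** *Assume (3), and fix $\beta>0$ and $\lambda>1$. There is a prior on $\mathcal T$ under which every algorithm making at most $S=nD_*k_0/(\log n)^4$ calls estimates $p_t(Y)$ within the factor $\lambda$ with probability at most $(1+\log\lambda)/\beta+o(1)$.*

*Proof.* Let $\kappa=2\lfloor K/2\rfloor/K\ge2/3$ and $\omega^2=\beta^2/(\kappa n)$. Under a reference measure $\mathbb Q$, let $t\sim\mathcal N(0,\omega^2I)$, and let $Y$ be independent of $t$ and uniform on $\mathsf A^n$. Since $|I_h|\le n^3$, we have $\mathbb Q(t\in\mathcal T)\to1$. The prior is the law of $t$ conditioned on $\mathcal T$.

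*The score is spread over the contexts.* For each cell $j$, put
$$s_j^{(k)}=\sum_{h<i\le k}\mathbb I\{j_i=j\}\chi(Y_i),\qquad s=s^{(n)},\qquad N_j=\sum_{h<i\le n}\mathbb I\{j_i=j\}\chi(Y_i)^2.$$
Each context has probability at most $2/D$, and contexts at times congruent modulo $h$ are independent. By Chernoff bounds, with probability at least $1-n^{-3}$ every context occurs at most
$$C(n/D+h\log n)\le Cn(\log n)^2/D_*$$
times.

The successive nonzero increments of $s_j^{(k)}$ are independent fair signs. By Hoeffding's inequality and a union bound, $(s_j^{(k)})^2\le CN_j\log n$ for all $j,k$, with probability at least $1-n^{-3}$. On these two events,
$$\max_{k,v}\sum_g\big(s^{(k)}_{(v,g)}\big)^2\le\frac{Cn(\log n)^3}{D_*}=o(n),\qquad\max_jN_j=o(n).\tag{6}$$

Write $|\cdot|$ for the Euclidean norm. Then
$$|s|^2=\sum_{i>h}\chi(Y_i)^2+2\sum_{i>h}\chi(Y_i)s^{(i-1)}_{j_i}.$$
The last sum is a martingale, with second moment $o(n^2)$ by (6). Hence $|s|^2/(\kappa n)\to1$ in probability.

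*The likelihood depends on one direction.* Let $e=s/|s|$, or any unit vector if $s=0$. Write $t=t^\perp+\omega Ge$ with $t^\perp\perp e$. Under $\mathbb Q$, the variable $G$ is standard normal and independent of $(Y,t^\perp)$. Also $t^\perp\in\mathcal T$ with probability $1-o(1)$.

By (4), on $\mathcal T$,
$$\log(K^np_t(Y))=\langle t,s\rangle-\tfrac12\sum_jt_j^2N_j+O(n\|t\|_\infty^3).$$
The remainder is $o(1)$. Given $Y$, the quadratic sum has mean $\omega^2\sum_jN_j$ and variance $2\omega^4\sum_jN_j^2$. These tend in probability to $\beta^2$ and $0$. Put
$$Z=\mathbb I_{\mathcal T}(t)K^np_t(Y),\qquad Z_0=e^{\beta G-\beta^2/2}.$$
We have shown that $Z/Z_0\to1$ in probability. Moreover $\mathbb E_{\mathbb Q}Z\to1=\mathbb E_{\mathbb Q}Z_0$, and the law of $Z_0$ is fixed. Scheffé's argument gives
$$\mathbb E_{\mathbb Q}|Z-Z_0|\to0.\tag{7}$$

*The calls do not reveal that direction.* Fix $(Y,t)$, and run the algorithm on the input $Y$ with the simulators $M_t$ and $M_{t^\perp}$. Use Lemma A.1, the chain rule and (6). Outside an event of $\mathbb Q$-probability $o(1)$, the divergence between the two output laws is at most
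$$S\cdot\frac8{k_0}\,\omega^2G^2\cdot\frac{C(\log n)^3}{D_*}\le\frac{C\beta^2G^2}{\log n}.$$
Their total variation distance thus tends to zero in probability.

Let $\hat p^\perp$ be the output with simulator $M_{t^\perp}$, or with $M_0$ if $t^\perp\notin\mathcal T$. It is independent of $G$. By (7) and the preceding bound, the success probability under the prior is at most
$$\mathbb E_{\mathbb Q}\Big[Z_0\,\mathbb I\big\{|\log(K^n\hat p^\perp)-\beta G+\beta^2/2|\le1+\log\lambda\big\}\Big]+o(1),$$
where nonpositive outputs count as failures. Under $Z_0\,d\mathbb Q$, the variable $G$ is $\mathcal N(\beta,1)$ and is still independent of $\hat p^\perp$. The event confines $G$ to an interval of length $2(1+\log\lambda)/\beta$, and the normal density is below $1/2$. ∎

## B Technical Results for the Upper Bound

Condition (M) is assumed throughout this appendix.

**Lemma B.1.** *There is a finite set $\mathcal Q$ of positive probabilities on $\mathsf A^\ell$, depending only on $\delta,c,n,K$, such that $\log|\mathcal Q|\lesssim K^2$ and every model has some $q\in\mathcal Q$ with $1/4\le q/p^\ell\le4$.*

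*Proof.* For $w\in\mathsf A^\ell$,
$$p(w)=\prod_{j=1}^\ell\nu(\mathsf B_{w_j})\int\prod_{j=2}^\ell m(x_{j-1},x_j)\prod_{j=1}^\ell\nu_{w_j}(dx_j).$$
For each $(j,a)$, draw $s$ independent points from $\nu_a$. Replace the measures $\nu_{w_j}$ by the corresponding empirical measures, one position at a time.

At position $j$, integrate out the other variables. The resulting function of $x_j$ is independent of the new points and varies by a factor of at most $\delta^{-4}$. By Hoeffding's inequality, the replacement changes the integral by a factor within $e^{\pm1/(4\ell)}$, except with probability $2e^{-s/(C\ell^2)}$. For $s=\lceil C\ell^3\log K\rceil$ with $C$ large, some choice of points works for all $j$ and $w$.

The new expression is determined by $K$ numbers in $[c/K,1]$ and at most $\ell K^2s^2$ numbers in $[\delta,1/\delta]$. Round their logarithms to multiples of $1/(8\ell)$. The logarithm of the number of possible results is $\lesssim K^2$. The result is within a factor $2$ of $p^\ell$, and within a factor $4$ after normalization. ∎

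From now on, fix such a $q$. By (1), for $\pi\in H_{j+k}$,
$$C^{-1}\|\pi\|^2\le\sum_{v\in\mathsf A^j}\frac{\|\pi(v\,\cdot)\|^2}{p(v)}\le C\|\pi\|^2.\tag{8}$$
The constant does not depend on $j$ or $k$. Define
$$F_b^k:L^2(\nu_b)\to H_k,\qquad F_b^kf=\int f(x)P_x^k\,\nu_b(dx).$$

Start the chain at $x$ and condition on its first labels being $vb$, with $b\in\mathsf A$. The current state then has a density $f\le\delta^{-2}$ with respect to $\nu_b$, and $P_x(vb\,\cdot)=P_x(vb)F_b^kf$. Let $j\ge1$ and let $\Lambda_b$, $b\in\mathsf A$, be operators on $H_k$. By (1) and (8),
$$\Big\|\big(\Lambda_bP_x(vb\,\cdot)\big)_{vb\in\mathsf A^j}\Big\|\le C\max_b\|\Lambda_bF_b^k\|\qquad\text{for every }x.\tag{9}$$
In the other direction, for any operator $\Lambda$ on $H_k$, the Hilbert–Schmidt norm satisfies
$$\|\Lambda F_b^k\|^2\le\|\Lambda F_b^k\|_{\mathrm{HS}}^2=\int\|\Lambda P_x^k\|^2\nu_b(dx)\le\sup_x\|\Lambda P_x^k\|^2.\tag{10}$$

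Let $\sigma(d)$ be the maximum, over $k\le\ell$ and $b\in\mathsf A$, of the $(d+1)$-th singular value of $F_b^k$.

**Lemma B.2.** *There is $C_1$ such that, for every $\Theta\ge C_1^2$, one has $\sigma(d)\le C(\Theta n)^{-1/2}$ for some $d\lesssim\Theta r$ that does not depend on the model.*

*Proof.* By (1) and (10), $\sigma(0)\le C$. We claim that, for some $C_1\ge1$ and all integers $d\ge0$, $s\ge1$,
$$\sigma(Kd+s)\le C_1\sigma(d)/\sqrt s.\tag{11}$$
The operators $F_a^0$ have rank one, so consider $k\ge1$. Let $\Lambda_b$ be the projection onto the orthogonal complement of the first $d$ left singular vectors of $F_b^{k-1}$. By (9) with $j=1$, all the vectors $P_x^k$ lie within $C\sigma(d)$ of one subspace of dimension at most $Kd$. By (10), $F_a^k$ is then the sum of an operator of rank at most $Kd$ and one of Hilbert–Schmidt norm at most $C\sigma(d)$. This proves (11).

Let $L$ attain the minimum defining $r$. For $L\ge2$, comparison with $L-1$ gives $K^{L(L-1)/2}\le n$, and this also holds for $L=1$. Hence $r\ge K^{L-1}$ and $L\lesssim1$. Starting from $d=0$, apply (11) successively with $s_i=\lceil\Theta rK^{i-L}\rceil$, for $i=1,\dots,L$. Then
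$$d=\sum_iK^{L-i}s_i\le2L\Theta r,\qquad\prod_is_i\ge\Theta^Lr^LK^{-L(L-1)/2}=\Theta^Ln.$$
Thus $\sigma(d)\le C(C_1^2/\Theta)^{L/2}n^{-1/2}\le C(\Theta n)^{-1/2}$. ∎

The next lemma is where restarts are used. It combines the median of means with a dyadic allocation of effort known as Levin's work investment strategy (see Goldreich 2017).

**Lemma B.3.** *Let $\mathcal G$ be a finite set of functions $g:\mathsf A^k\to\mathbb R$ with $P_x^k(g^2)\le1$ for all $x$, and put $\bar g(x)=P_x^k(g)$. Let $\eta=2^{-J}\in[1/n,1/2]$. There is a test using $\lesssim(1+\log|\mathcal G|)/\eta^2$ draws from $\nu_b$ and trajectories of length $k$, such that, with probability at least $1-n^{-3}$:*

- *every $g$ with $\|\bar g\|_{L^2(\nu_b)}\le\eta/4$ is accepted;*
- *every accepted $g$ has $\|\bar g\|_{L^2(\nu_b)}\le\eta\sqrt{1+64J}$.*

*The simulations depend on $\mathcal G$ only through an upper bound on its size.*

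*Proof.* Let $B=\lceil C(\log|\mathcal G|+\log n)\rceil$. For each scale $j=1,\dots,J$, draw $B4^{J-j}$ states from $\nu_b$. From each state $x$, run $\lceil C\log n\rceil$ groups of $64\cdot4^j$ trajectories. This has the stated cost.

Let $\hat g(x)$ be a median of the group averages of $g$. By the inequalities of Chebyshev and Hoeffding, $|\hat g(x)-\bar g(x)|>2^{-j-2}$ with probability at most $\eta^2$. Call $x$ *large* if $|\hat g(x)|>2^{-j-1}$. Accept $g$ if, at every scale, at most $4B$ states are large. Each count is binomial.

If $\|\bar g\|_{L^2(\nu_b)}\le\eta/4$, then $\nu_b(|\bar g|>2^{-j-2})\le4^{j-J}$, so the count at scale $j$ has mean at most $2B$. If $\nu_b(|\bar g|>2^{-j})>16\cdot4^{j-J}$, its mean is at least $8B$.

Chernoff bounds and a union bound over $(g,j)$ give the first assertion. They also show that every accepted $g$ has $\nu_b(|\bar g|>2^{-j})\le16\cdot4^{j-J}$ at all scales. Since $|\bar g|\le1$,
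$$\nu_b(\bar g^2)\le4^{-J}+\sum_{j=1}^J4^{1-j}\cdot16\cdot4^{j-J}=(1+64J)\eta^2.\qquad∎$$

**Corollary B.1.** *Let $\eta$ be as in Lemma B.3, with $\sigma(d)\le\eta/8$ and $d\ge1$. Let $R:H_k\to W\subset H_k$ be a known operator, where $\dim W\le Kd$. Using $\lesssim Kd/\eta^2$ draws from $\nu_b$ and trajectories of length $k$, one can find a subspace $V\subset W$ such that, with probability at least $1-n^{-3}$,*
$$\dim V\le d,\qquad\|(I-\Pi_V)RF_b^k\|\le C\|R\|\,\eta\sqrt{\log n}.$$
*The simulations do not depend on $q$, $R$ or $W$.*

*Proof.* If $R=0$, take $V=\{0\}$. Otherwise, for $u\in W$ put
$$g_u(w)=\frac{\sqrt\delta}{2\|R\|}\,\frac{(R^*u)(w)}{q(w)}.$$
Since $P_x^k\le4q/\delta$, we have $P_x^k(g_u^2)\le\|u\|^2$. Moreover
$$\|\bar g_u\|_{L^2(\nu_b)}=\frac{\sqrt\delta}{2\|R\|}\|(RF_b^k)^*u\|.$$
This is a seminorm in $u$, bounded by $\|u\|$. On a subspace of $W$ of codimension at most $d$, it is bounded by $\sigma(d)\|u\|\le\eta\|u\|/8$.

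Apply Lemma B.3 to the functions $g_u$, with $u$ in an $(\eta/8)$-net of the unit sphere of $W$. The net can be taken of size at most $(24/\eta)^{Kd}$. Call a unit vector *good* if it lies within $\eta/8$ of an accepted point. Let $W'\subset W$ be a subspace of maximal dimension all of whose unit vectors are good, and let $V$ be its orthogonal complement in $W$.

The first assertion of Lemma B.3 gives $\dim V\le d$. The second gives $\|(RF_b^k)^*u\|\le C\|R\|\eta\sqrt{\log n}$ for all unit vectors $u\in W'$. Since $(I-\Pi_V)R=\Pi_{W'}R$, this is the stated bound. ∎
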